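# Without Shared Randomness, Detecting A Heavy Hitter Is Almost As Hard As Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the cost of giving up shared randomness in the local model of differential privacy. With a shared hash function, the number of users needed to detect a heavy hitter does not depend on the universe size $d$. We show that without shared randomness, detection at small frequencies needs as many users as finding all heavy hitters, up to a factor of $\log\log d$. More generally, distinguishing two frequency profiles takes $\Theta((\log d)^{1-1/k}/\epsilon^2)$ users, where $k$ is the first frequency moment on which they differ. Finally, every algorithm with $n$ users can be simulated without shared randomness by $O(\epsilon^2n^2\log d)$ users, and this is optimal up to factors polylogarithmic in $\epsilon^2 n\log d$.

## 1 Introduction

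Many questions about telemetry data concern the shape of a histogram. An analyst may want to know whether a single crash signature affects many devices, or how concentrated the traffic to URLs is. The answer is one number, although the items come from an enormous universe. We study whether the size of that universe has to affect the accuracy of the answer.

Such data is often collected under the local version of differential privacy [15], in which each device randomizes its own item. A randomizer $W$ on $[d]$ is *$\epsilon$-locally differentially private ($\epsilon$-LDP)* if $\Pr[W(x)\in S]\le e^\epsilon\Pr[W(x')\in S]$ for all items $x,x'$ and all sets $S$. Each of $n$ users sends one such report to a server, without interaction. Throughout, $0<\epsilon\le1$ and logarithms are natural.

Unless stated otherwise, the items are independent samples from an unknown distribution $p$ on $[d]$, and an algorithm must succeed with probability $2/3$. The *$\alpha$-detection problem* is to distinguish $\max_xp(x)\ge\alpha$ from $\max_xp(x)\le\alpha/2$. The *profile* of $p$ is its list of probabilities in decreasing order, ignoring zeros. Its *frequency moments* are $F_k(p)=\sum_xp(x)^k$. For a fixed data set, $f(x)$ denotes the fraction of users holding $x$.

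Bassily and Smith [9] showed that the optimal error for estimating all frequencies is of order $\sqrt{\log d/(\epsilon^2n)}$. Faster algorithms followed [8, 13, 24], all using random bits common to the users. The paper [6] argued that distributing such bits is a real obstacle in deployed systems, and asked whether they can be avoided. It gave a frequency oracle with optimal error in which every user draws a private hash function. Acharya and Sun [2] obtained the same error from Hadamard response, and proved that private coins require longer reports. In particular, $O(\log d/(\epsilon^2\alpha^2))$ users suffice to find all items of frequency $\alpha$ without shared randomness.

These results suggest that shared randomness saves communication and time but not accuracy. However, they concern a task in which the server must name an item, and the factor $\log d$ is needed for that reason alone. When no name is required, a shared hash function removes this factor. The separations we know of do not say whether private coins can do the same. Identity testing takes $\Theta(d/\epsilon^2)$ users with shared randomness and $\Theta(d^{3/2}/\epsilon^2)$ without it [1]. In simultaneous communication, testing equality of two items takes $O(1)$ bits with shared randomness and $\Theta(\sqrt{\log d})$ bits without it [4, 7, 21]. Both gaps are square roots. This leaves the following question.

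*"How many more users does a locally private algorithm need when its users share no randomness?"*

**Definition 1.** *An algorithm is distributed if user $j$ applies a fixed $\epsilon$-LDP randomizer $W_j$, with coins independent of those of all other parties. An algorithm with shared randomness first draws a seed known to everyone, and its $\epsilon$-LDP randomizers may depend on the seed.*

The definition in [6] also requires that users know only $\epsilon$ and $d$. We let $W_j$ depend on $j$, $n$ and the problem, which makes our lower bounds stronger. In our distributed algorithms all users run the same randomizer.

**Our results.**

Our first result concerns heavy hitters.

**Theorem 1.** *Let $d$ exceed an absolute constant, and let $d^{-1/3}\le\alpha\le10^{-4}$.*

1) *With shared randomness, $O(\log(1/\alpha)/(\epsilon^2\alpha^2))$ users suffice for $\alpha$-detection.*

2) *For every integer $2\le k\le\min\{\log_{100}(1/\alpha),\log\log d\}$, a distributed algorithm for $\alpha$-detection needs*
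$$n\ge\frac{(\log d)^{1-1/k}}{15000\,k\,\epsilon^2\alpha^2}.$$
*In particular, if $\alpha\le(\log d)^{-1/2}$, it needs $n=\Omega\big(\frac{\log d}{\epsilon^2\alpha^2\log\log d}\big)$.*

3) *Let $(\log d)^2\le\epsilon^2n\le\sqrt d$. On fixed data sets, the optimal worst case error for estimating $\max_xf(x)$ is $O\big(\sqrt{\log(\epsilon^2n)/(\epsilon^2n)}\big)$ with shared randomness, and $\Omega\big(\sqrt{\log d/(\epsilon^2n\log\log d)}\big)$ without it.*

So estimating all $d$ frequencies is nearly the best distributed way to estimate the largest one. The exponents $1-1/k$ belong to a hierarchy that we determine exactly.

**Theorem 2.** *Fix two distinct profiles $a,b$ with finitely many entries. Let $k\ge2$ be the least integer with $F_k(a)\ne F_k(b)$. For large $d$, deciding whether $p$ has profile $a$ or profile $b$ takes $O(1/\epsilon^2)$ users with shared randomness, and*
$$\Theta\big((\log d)^{1-1/k}/\epsilon^2\big)$$
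*users without it. The constants depend only on $a$ and $b$.*

For example, distinguishing $(\frac12,\frac12)$ from $(\frac23,\frac16,\frac16)$ takes $\Theta((\log d)^{2/3}/\epsilon^2)$ users. Every $k\ge2$ occurs. As another consequence, suppose a function of the profile can be estimated to every fixed accuracy by a distributed algorithm with $O((\log d)^{0.99}/\epsilon^2)$ users. Then it is a function of $F_2,\dots,F_{100}$.

Our last result answers the question for arbitrary problems.

**Theorem 3.** 1) *Every algorithm with shared randomness and $n\ge1/\epsilon^2$ users can be simulated by a distributed algorithm with $O(\epsilon^2n^2\log d)$ users. For every $p$, the two outputs are within total variation distance $0.1$.*

2) *Let $d$ be large and $(\log\log d)^6\le\epsilon^2n\le\sqrt d$. There is a testing problem that $n$ users solve with shared randomness, and for which every distributed algorithm needs*
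$$\Omega\left(\frac{\epsilon^2n^2\log d}{\log^{10}(\epsilon^2n\log d)}\right)\ \text{users}.$$

The lower bounds allow unlimited report length and computation. We do not know whether the factor $\log\log d$ in Theorem 1 can be removed. The simulation in Theorem 3 is an analogue of Newman's theorem [20]; it uses standard tools, and its server is not efficient.

The main technical contribution is one lemma (Lemma 4) that gives all three lower bounds. Matching moments is a familiar way to build hard instances [22, 23]. The difficulty here is that the randomizers are arbitrary, and users holding the same item can use that item as a common seed. We handle this by choosing the prior on items after seeing the randomizers, through a maximization that forces a Poincaré inequality.

## 2 Matched Moments (MM) Adversary

Fix a distributed algorithm whose server accepts or rejects. We first write its acceptance probability as a polynomial with small derivatives. We then choose the prior. Finally we move the frequencies of planted items along a path that keeps their low moments fixed.

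For a polynomial map $G$ on a Euclidean space, $\|\nabla^rG\|^2$ is the sum of squares of all its $r$-th partial derivatives, taken over ordered tuples in an orthonormal basis.

### 2.1 The Acceptance Polynomial

We may assume that each $W_j$ has finitely many outputs, all of positive probability. Indeed, the likelihood vector of any output is a nonnegative combination of vectors in $\{1,e^\epsilon\}^d$, so $W_j$ is a post-processing of such a randomizer (cf. [18]).

Let $W_j\rho$ be the law of report $j$ when the item has law $\rho$. Let $q_j$ be this law for a uniform item. Define the affine map
$$\Psi(\rho)_{j,y}=\frac{W_j\rho(y)-q_j(y)}{\sqrt{q_j(y)}}.$$
It takes values in $\mathcal H=\bigoplus_j\mathcal H_j$, where $\mathcal H_j$ is the space of vectors orthogonal to $\sqrt{q_j}$. Privacy gives
$$\|\Psi(\rho)\|^2\le n(e^\epsilon-1)^2\le3n\epsilon^2.\tag{1}$$
Let $T(y)\in[0,1]$ be the probability that the server accepts the reports $y$. On data from $p$, the algorithm accepts with probability $\Gamma(\Psi(p))$, where
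$$\Gamma(z)=\sum_yT(y)\prod_{j=1}^n\Big(q_j(y_j)+\sqrt{q_j(y_j)}\,z_{j,y_j}\Big),\qquad z\in\mathcal H.$$

**Lemma 1.** *For every distribution $p$ and every $r\ge1$, $\|\nabla^r\Gamma(\Psi(p))\|^2\le r!\,e^r/4$.*

*Proof.* Let $\pi_j=W_jp$ and $\pi=\bigotimes_j\pi_j$. The map $J_jh=\sqrt{q_j}\,h/\pi_j$ sends $\mathcal H_j$ into the space $L_0^2(\pi_j)$ of mean zero functions. Its squared operator norm is at most $\max_y q_j(y)/\pi_j(y)\le e$.

The polynomial $\Gamma$ is affine in each block $z_j$, so only derivatives in distinct blocks are nonzero. For a set $U$ of users, the mixed derivative in directions $h_j\in\mathcal H_j$, $j\in U$, equals $\mathbf E_\pi[T\prod_{j\in U}J_jh_j]$. As a tensor it has squared norm at most $e^{|U|}\|T_U\|^2$, where $T_U$ is the projection of $T$ onto $\bigotimes_{j\in U}L_0^2(\pi_j)$. These subspaces are orthogonal, so $\sum_{U\ne\emptyset}\|T_U\|^2=\mathbf{Var}_\pi T\le1/4$. Each set of size $r$ appears in $r!$ orders. ∎

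### 2.2 MM Prior

The next lemma gives up half of the entropy of the item in return for a Poincaré inequality. Paying entropy to remove correlations is a known theme; see Eldan [16]. The link between the second derivative below and maximal correlation appears in Anantharam et al. [5].

**Lemma 2.** *Let $V$ be finite, let $D=\log|V|$, and let $\xi:V\to\mathcal H$ satisfy $\|\xi(v)\|^2\le D/2$ for all $v$. There is a distribution $\mu$ on $V$ with $\max_v\mu(v)\le|V|^{-1/2}$ such that, for $X=\xi(v)$ with $v\sim\mu$ and for every polynomial $P$,*
$$\mathbf{Var}\,P(X)\le\sum_{r\ge1}\frac{\mathbf E\|\nabla^rP(X)\|^2}{r!}.\tag{2}$$

*Proof.* Let $Z=\xi(v)+g$, where $g$ is an independent standard Gaussian vector. Let $\phi_v$ be the density of $Z$ given $v$, and let $\phi_\mu=\sum_v\mu(v)\phi_v$. The mutual information between $v$ and $Z$ is
$$I(\mu)=\sum_v\mu(v)\,\mathrm{KL}(\phi_v\|\phi_\mu)=-\int\phi_\mu\log\phi_\mu-\text{const}.$$
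Replacing $\phi_\mu$ by the standard Gaussian density can only increase the average divergence. Hence $I(\mu)\le\max_v\|\xi(v)\|^2/2\le D/4$.

Choose $\mu$ to maximize the continuous function
$$\Phi(\mu)=H(\mu)-2I(\mu),$$
where $H$ is Shannon entropy. Comparison with the uniform distribution gives $\Phi(\mu)\ge D/2$. For a function $h$ with $\mathbf E_\mu h=0$, we differentiate $\Phi((1+th)\mu)$ at $t=0$. Differentiation under the integral is valid because $|\sum_vh(v)\mu(v)\phi_v|\le\|h\|_\infty\phi_\mu$.

The first derivative is
$$\mathbf E_\mu\big[h(v)\big(-\log\mu(v)-2\,\mathrm{KL}(\phi_v\|\phi_\mu)\big)\big],$$
and it vanishes for every such $h$. So $-\log\mu(v)-2\,\mathrm{KL}(\phi_v\|\phi_\mu)$ is constant on the support of $\mu$. Its mean is $\Phi(\mu)$, and therefore $\mu(v)\le e^{-\Phi(\mu)}\le|V|^{-1/2}$.

The second derivative is $-\mathbf Eh^2+2\,\mathbf E\big[\mathbf E[h\mid Z]^2\big]$. It is nonpositive, so
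$$\mathbf E\big[\mathbf E[h\mid Z]^2\big]\le\tfrac12\mathbf Eh^2.\tag{3}$$

Gaussian smoothing is invertible on polynomials, so there is a polynomial $\tilde P$ with $\mathbf E\tilde P(x+g)=P(x)$ for all $x$. Take $h=P(X)-\mathbf EP(X)$. By (3) and Cauchy–Schwarz,
$$\mathbf{Var}\,P(X)=\mathbf{Cov}\big(\mathbf E[h\mid Z],\tilde P(Z)\big)\le\sqrt{\tfrac12\mathbf{Var}\,P(X)\cdot\mathbf{Var}\,\tilde P(Z)}.$$
It follows that
$$2\,\mathbf{Var}\,P(X)\le\mathbf{Var}\,\tilde P(Z)=\mathbf{Var}\,P(X)+\mathbf E\,\mathbf{Var}(\tilde P(Z)\mid v).$$
The Hermite expansion gives $\mathbf{Var}\,u(g)=\sum_{r\ge1}\|\mathbf E\nabla^ru(g)\|^2/r!$ for every polynomial $u$. With $u(g)=\tilde P(X+g)$, this identifies the last term above with the right side of (2). ∎

Inequality (2) is unchanged when $X$ is translated. Iterating it gives an integration by parts formula with a small remainder. This step adapts the construction of Stein kernels from a Poincaré inequality by Courtade, Fathi and Pananjady [14] and Fathi [17].

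**Lemma 3.** *Let $X$ have finite support and mean zero, and satisfy (2). Let $k\ge2$. There are linear functionals $L_1,\dots,L_{k-2}$, depending only on $k$ and the law of $X$, such that every polynomial map $G:\mathcal H\to\mathcal H$ satisfies*
$$\Big|\mathbf E\langle X,G(X)\rangle-\sum_{r=1}^{k-2}L_r\big(\mathbf E\nabla^rG(X)\big)\Big|^2\le2^{k-2}\,\mathbf E\|X\|^2\sum_{s\ge0}\frac{\mathbf E\|\nabla^{k-1+s}G(X)\|^2}{s!}.$$

*Proof.* There is a unique polynomial map $Q$ of degree at most $k-2$ with $\mathbf E\nabla^rQ(X)=\mathbf E\nabla^rG(X)$ for $0\le r\le k-2$: solve for its coefficients from the top degree down. It depends linearly on these tensors, so
$$\mathbf E\langle X,Q(X)\rangle=\sum_{r=0}^{k-2}L_r(\mathbf E\nabla^rG(X))$$
for suitable functionals $L_r$. The tensor with $r=0$ affects only the constant term of $Q$. Since $\mathbf EX=0$, we have $L_0=0$.

Let $R=G-Q$ and $u_r=\mathbf E\|\nabla^rR(X)\|^2$. Let $U$ be the sum over $s$ in the statement, which equals $\sum_{s\ge0}u_{k-1+s}/s!$. For $r\le k-2$, the entries of $\nabla^rR(X)$ have mean zero. Applying (2) to each entry gives
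$$u_r\le\sum_{s\ge1}\frac{u_{r+s}}{s!}\le\sum_{r<l\le k-2}u_l+U.$$
By downward induction, $u_r\le2^{k-2-r}U$. Finally, $|\mathbf E\langle X,R(X)\rangle|^2\le\mathbf E\|X\|^2\,u_0$. ∎

### 2.3 MM Instances

A Lipschitz path $a:[0,1]\to[0,A]^m$ with $\sum_ia_i(\tau)\le1$ is a *$(k,A)$-path* if $F_2,\dots,F_{k-1}$ are constant along it and
$$\int_0^1\sum_i|a_i'(\tau)|\,a_i(\tau)^{k-1}\,d\tau\le A^k.\tag{4}$$
The integral does not depend on the parametrization.

Let $(\rho_v)_{v\in V}$ be a finite family of distributions on $[d]$. For Theorems 1 and 2 these will be the point masses. Given a prior $\mu$ on $V$, draw $v_1,\dots,v_m$ independently from $\mu$ and set
$$p_\tau=\sum_ia_i(\tau)\rho_{v_i}+\Big(1-\sum_ia_i(\tau)\Big)\bar\rho,\qquad\bar\rho=\sum_v\mu(v)\rho_v.$$

**Lemma 4.** *Let $a$ be a $(k,A)$-path and let $D=\log|V|\ge1$. Suppose that for all $v\in V$,*
$$\|\Psi(\rho_v)\|^2\le\mathcal E:=\frac{D^{1-1/k}}{22kA^2}.$$
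*Then there is a prior $\mu$ with $\max_v\mu(v)\le|V|^{-1/2}$ for which the acceptance probabilities on $p_0$ and $p_1$, averaged over $v_1,\dots,v_m$, differ by at most $1/4$.*

*Proof.* Let $\sigma^2=D/(2\mathcal E)$ and take $\mu$ from Lemma 2 with $\xi(v)=\sigma\Psi(\rho_v)$. The vectors $X_i=\sigma(\Psi(\rho_{v_i})-\Psi(\bar\rho))$ are independent and identically distributed. They have mean zero, satisfy (2), and have $\mathbf E\|X_i\|^2\le D/2$.

Put $\tilde\Gamma(w)=\Gamma(\Psi(\bar\rho)+w/\sigma)$ and $S_\tau=\sum_ia_i(\tau)X_i$. The acceptance probability on $p_\tau$ is $\tilde\Gamma(S_\tau)$. By Lemma 1, at every possible value of $S_\tau$,
$$\|\nabla^r\tilde\Gamma(S_\tau)\|^2\le r!\,\lambda^r/4,\qquad\text{where }\lambda=e/\sigma^2.$$
Since $8e<22$, the choice of $\mathcal E$ gives $4k\lambda A^2\le D^{-1/k}\le1$.

For almost every $\tau$,
$$\frac{d}{d\tau}\mathbf E\tilde\Gamma(S_\tau)=\sum_ia_i'\,\mathbf E\langle X_i,\nabla\tilde\Gamma(S_\tau)\rangle.\tag{5}$$
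Fix $i$ and condition on the other vectors. Apply Lemma 3 to
$$G(x)=\nabla\tilde\Gamma\Big(a_ix+\sum_{l\ne i}a_lX_l\Big),$$
for which $\nabla^rG(X_i)=a_i^r\nabla^{r+1}\tilde\Gamma(S_\tau)$. The sum over $s$ in that lemma is at most
$$\frac14\sum_{s\ge0}\frac{(k+s)!}{s!}\lambda^{k+s}a_i^{2(k-1+s)}=\frac{k!\,\lambda^ka_i^{2k-2}}{4(1-\lambda a_i^2)^{k+1}}\le2^{k-1}k!\,\lambda^ka_i^{2k-2}.$$
So the squared remainder is at most $\frac D{16}(4k\lambda)^ka_i^{2k-2}\le\frac1{16}A^{-2k}a_i^{2k-2}$. Averaging over the other vectors gives
$$\Big|\mathbf E\langle X_i,\nabla\tilde\Gamma(S_\tau)\rangle-\sum_{r=1}^{k-2}c_ra_i^r\Big|\le\frac{a_i^{k-1}}{4A^k},\qquad c_r=L_r\big(\mathbf E\nabla^{r+1}\tilde\Gamma(S_\tau)\big).$$

The numbers $c_r$ do not depend on $i$. Also $\sum_ia_i'a_i^r=0$ for $1\le r\le k-2$, because $F_{r+1}$ is constant along the path. Hence the main terms cancel in (5). By (4), the remainders integrate to at most $1/4$. ∎

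## 3 Lower Bounds For Distributed Algorithms

In each application, $p_0$ and $p_1$ satisfy opposite promises with probability $1-o(1)$ as $d\to\infty$. The average acceptance probabilities of a correct algorithm then differ by at least $1/3-o(1)$. So the hypothesis of Lemma 4 must fail.

For point masses we have $V=[d]$ and $D=\log d$. By (1), the hypothesis then holds whenever
$$n\le\frac{(\log d)^{1-1/k}}{66kA^2\epsilon^2}.\tag{6}$$
The planted items $v_1,\dots,v_m$ are distinct except with probability $m^2/\sqrt d$.

### 3.1 Heavy Hitter Detection

We grow one heavy item, and hide its effect on the low moments by slightly moving many light items.

**Lemma 5.** *Let $k\ge2$ and $\alpha\le100^{-k}$. There is a $(k,15\alpha)$-path with $m\le100^k$, $\max_ia_i(0)\le\alpha/3$ and $\max_ia_i(1)=4\alpha/3$.*

*Proof.* We work in units of $\alpha/3$. One weight $u$ increases from $0$ to $4$. For each $l=1,\dots,k-1$ there are also $w=k\cdot44^k$ weights equal to $y_l(u)$, where
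$$y_l(0)=\frac lk,\qquad\frac{dy_l}{du}=-\frac{\ell_l}w,\qquad\ell_l=\prod_{j\ne l}\frac{u-y_j}{y_l-y_j}.$$
Lagrange interpolation gives $\sum_l\ell_ly_l^r=u^r$ for $0\le r\le k-2$. So $u^{r+1}+w\sum_ly_l^{r+1}$ is constant for these $r$.

As long as every $y_l$ is within $1/(4k)$ of its initial value, we have $0<y_l<1$ and $|y_l-y_j|\ge|l-j|/(2k)$. In that region,
$$\sum_l|\ell_l|\le\sum_{l=1}^{k-1}\frac{(8k)^{k-2}}{(l-1)!\,(k-1-l)!}=\frac{(16k)^{k-2}}{(k-2)!}\le16^{k-2}e^k\le\frac{44^k}{256}.$$
Each $y_l$ therefore moves by at most $1/(64k)$. The solution stays in the region and exists on all of $[0,4]$.

The number of weights and their constant sum $w(k-1)/2$ are both at most $k^244^k\le100^k$. The integral in (4) is at most $4^k+44^k/64\le44^k$. Multiplying the weights by $\alpha/3$ proves the lemma. ∎

**Lemma 6.** *The lower bounds in Theorem 1 hold.*

*Proof.* Use point masses and the path from Lemma 5. Since $k\le\log\log d$, we have $m\le(\log d)^5$, so the planted items are distinct with probability $1-o(1)$. In that case,
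$$\max_xp_0(x)\le\frac\alpha3+\frac1{\sqrt d}\le\frac{5\alpha}{12},\qquad\max_xp_1(x)\ge\frac{4\alpha}3.$$
So (6) must fail for $A=15\alpha$, which gives the first bound in part 2. If $\alpha\le(\log d)^{-1/2}$, we may take $k=\lfloor(\log\log d)/10\rfloor$. Then $(\log d)^{1/k}=O(1)$, which gives the second bound.

For part 3, take this $k$ and
$$\alpha=c\sqrt{\frac{\log d}{\epsilon^2n\log\log d}},$$
where the constant $c$ is small enough that (6) holds. The assumed range of $n$ gives $d^{-1/3}\le\alpha\le(\log d)^{-1/2}$. The frequencies of a data set drawn from $p$ satisfy $\mathbf E\|f-p\|_2^2\le1/n=o(\alpha^2)$. With probability $1-o(1)$, the largest frequency is therefore at most $\alpha/2$ under $p_0$ and at least $\alpha$ under $p_1$. An estimate with error below $\alpha/4$ would contradict Lemma 4. ∎

### 3.2 Frequency Profiles

We need a path between any two profiles with the same low moments. For real vectors, connectedness of such level sets is due to Arnold, Givental and Kostov; see [19]. We prove the version for nonnegative vectors.

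**Lemma 7.** *For $r\ge1$, the set $\mathcal V$ of vectors $c_1\ge\dots\ge c_m\ge0$ with prescribed values of $F_1,\dots,F_r$ is connected.*

*Proof.* The set is compact. Let $c$ maximize $F_{r+1}$ on one connected component. We show that $F_{r+1}(b)<F_{r+1}(c)$ for every other $b\in\mathcal V$. This cannot hold for the maximizers of two different components, so the lemma follows.

Suppose $b\ne c$ and $F_{r+1}(b)\ge F_{r+1}(c)$. For $x\ge0$, let $\Delta(x)=|\{i:b_i>x\}|-|\{i:c_i>x\}|$. This is a nonzero step function with
$$\int_0^\infty x^l\Delta(x)\,dx=\frac{F_{l+1}(b)-F_{l+1}(c)}{l+1}.$$
Hence $\int g\Delta\ge0$ whenever the polynomial $g$ has degree below $r$ or is monic of degree $r$.

Suppose $\Delta$ had fewer than $r$ sign changes, or exactly $r$ with its rightmost sign negative. Placing the roots of $g$ at the sign changes would then give such a $g$ with $\int g\Delta<0$. So there are points $x_0>\dots>x_r\ge0$ with $(-1)^l\Delta(x_l)>0$.

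Choose indices $i_l$ with $c_{i_l}\le x_l<b_{i_l}$ for even $l$, and with $b_{i_l}\le x_l<c_{i_l}$ for odd $l$. For $l<r$, this gives $b_{i_l}>b_{i_{l+1}}$ when $l$ is even and $c_{i_l}>c_{i_{l+1}}$ when $l$ is odd. Thus $i_0<\dots<i_r$. Also $c_{i_l}>0$ for odd $l$.

Let $g(x)=\prod_{l=0}^r(x-c_{i_l})$. Counting roots shows that $g$ is positive just to the right of $c_{i_l}$ for even $l$, and just to the left of $c_{i_l}$ for odd $l$. So for small $t>0$, the polynomial $g-t$ has $r+1$ nonnegative roots, which move continuously from the $c_{i_l}$.

Replace these coordinates of $c$ by the roots, and sort. By Newton's identities, $F_1,\dots,F_r$ are unchanged and $F_{r+1}$ increases by $(r+1)t$. The new point lies in the same component, which contradicts the choice of $c$. ∎

**Lemma 8.** *The lower bound in Theorem 2 holds.*

*Proof.* Pad $a$ and $b$ with zeros to a common length $m$, and apply Lemma 7 with $r=k-1$. Any two points of a connected semialgebraic set are joined by a semialgebraic path, whose coordinates are piecewise monotone [12, Chapter 2]. This path has finite length, so it has a Lipschitz parametrization. It is a $(k,A)$-path for some $A$ depending only on $a$ and $b$.

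Use point masses. With probability $1-o(1)$, the planted items are distinct, and then $p_0$ and $p_1$ have profiles $a$ and $b$. So (6) must fail. ∎

### 3.3 A Quadratic Gap

We now choose a family $(\rho_v)$ that behaves like a much larger universe whose items are seen only faintly.

**Lemma 9.** *Part 2 of Theorem 3 holds.*

*Proof.* Let $B=\lfloor\frac12\log_2d\rfloor$, let $M\le\sqrt d$ be a power of two, and put
$$S=MB,\qquad k=\lceil\log S\rceil,\qquad K=\sqrt{2\log(8S)},\qquad R=k(k+1)/2.$$
Restrict the universe to pairs $(b,w)\in[M]\times\{\pm1\}^B$, and define $\Psi$ relative to this universe. Let $H$ be an $M\times M$ Hadamard matrix.

*The problem.* For $s=(i,l)\in[M]\times[B]$, define
$$z_s(p)=K\sqrt M\;\mathbf E_{(b,w)\sim p}[H_{bi}w_l],\qquad y_s(p)=R\,\frac{1+z_s(p)}2.$$
The server must distinguish two cases. In the first, every $y_s(p)$ is an integer. In the second, at least $S/20$ of them are at distance at least $1/4$ from the integers.

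With shared randomness, the users agree on 100 random indices $s$ and split into 100 groups. Each group applies randomized response to its bit $H_{bi}w_l$, and the server estimates $y_s$ to within $1/10$. This solves the problem with $O(MK^2R^2/\epsilon^2)=O(M\log^5S/\epsilon^2)$ users.

*The family.* For $v\in\{\pm1\}^{M\times B}$, let $\theta=Hv/(K\sqrt M)$. By Hoeffding's inequality and a union bound, at least three quarters of all $v$ have $|\theta_{bl}|\le1$ for all $b,l$. For these $v$, let $\rho_v$ draw $b$ uniformly and then draw independent signs $w_l$ with means $\theta_{bl}$. Since $H^\top H=MI$, we have $z_s(\rho_v)=v_s$.

Fix a distributed algorithm with $N$ users. Write the value of $\Psi$ at the point mass $(b,w)$ as $\sum_{U\subseteq[B]}\hat\Psi_b(U)\prod_{l\in U}w_l$. Since $\Psi$ vanishes at the uniform distribution,
$$\Psi(\rho_v)=\frac1M\sum_b\sum_{U\ne\emptyset}\hat\Psi_b(U)\prod_{l\in U}\theta_{bl}.$$
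The right side makes sense for every $v$. For uniform $v$, the columns of $\theta$ are independent and centered, and $\mathbf E\,\theta_{bl}\theta_{b'l}=\mathbf 1[b=b']/K^2$. So the products above are orthogonal, with second moments at most $K^{-2}$. By Parseval's identity and (1), the right side has mean squared norm at most $3N\epsilon^2/(MK^2)$.

By Markov's inequality, there is a set $V$ of at least $2^S/4$ matrices for which $\rho_v$ is defined and
$$\|\Psi(\rho_v)\|^2\le\frac{6N\epsilon^2}{MK^2}.\tag{7}$$

*The path.* Let $g(x)=\prod_{i=1}^k(x-i)$, and let $x^*$ minimize $|g|$ on $\{\frac12,\frac32,\dots,k+\frac12\}$. For $0\le\tau<1$, the polynomial $g-\tau g(x^*)$ alternates in sign on these points. It therefore has one simple root in each interval $(i-\frac12,i+\frac12)$, and this root is monotone in $\tau$. At $\tau=1$, one of the roots is $x^*$.

By Newton's identities, the first $k-1$ power sums of the roots are constant. In particular their sum is $R$. Let $a_i$ be the $i$-th root divided by $R$. The total movement is at most $k/(2R)\le1$, so after reparametrization this is a $(k,1)$-path.

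*The promises.* We have $y_s(p_\tau)=\sum_iRa_i(\tau)\,\mathbf 1[(v_i)_s=1]$, which is an integer at $\tau=0$.

At $\tau=1$, let $i$ be an index with $Ra_i(1)=x^*$, and condition on all $v_j$ with $j\ne i$. Flipping $(v_i)_s$ changes $y_s$ by a half-integer. So for every $s$, at least one value of $(v_i)_s$ puts $y_s$ at distance at least $1/4$ from the integers. The second promise can therefore fail only if $v_i$ lies in a fixed Hamming ball of radius $S/20$. This ball has at most $2^{0.29S}$ points, and the prior of Lemma 4 gives each of them mass at most $2^{1-S/2}$. The failure probability is $o(1)$.

*The bound.* Here $D=\Theta(S)$, $D^{1/k}\le e$ and $K^2\ge k$. By (7), the hypothesis of Lemma 4 holds unless
$$N=\Omega(MS/\epsilon^2)=\Omega(M^2\log d/\epsilon^2).$$
Finally, let $L=\log(\epsilon^2n\log d)$, and take $M$ to be the largest power of two not exceeding $c\,\epsilon^2n/L^5$, for a small constant $c$. The assumed range of $n$ ensures that $1\le M\le\sqrt d$. Since $\log S\le L$, the algorithm with shared randomness uses at most $n$ users, while $N=\Omega(\epsilon^2n^2\log d/L^{10})$. ∎

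## 4 Matching Mechanisms

### 4.1 A Shared Hash Function

We use Theorem 3 of [2]. On a universe of size $B$, it gives a distributed algorithm whose estimates satisfy $\mathbf E\max_x|\hat f(x)-f(x)|=O(\sqrt{\log B/(\epsilon^2n)})$ on every data set. For sampled data the same bound holds with $p$ in place of $f$, because $\mathbf E\|f-p\|_2\le1/\sqrt n$.

**Lemma 10.** *The upper bounds with shared randomness in Theorems 1 and 2 hold.*

*Proof.* Map the items to $[B]$ by a shared pairwise independent hash function, and run this algorithm. With probability $0.99$, the sum of $p(x)p(x')$ over colliding ordered pairs $x\ne x'$ is at most $100/B$. A bucket of mass $s$ then satisfies $s^2\le s\max_xp(x)+100/B$. So the largest bucket has mass between $\max_xp(x)$ and $\max_xp(x)+10/\sqrt B$. The same holds for $f$.

For Theorem 1, take $B$ to be a large multiple of $1/\alpha^2$ in part 1, and $B=\lceil\epsilon^2n\rceil$ in part 3. For Theorem 2, a large constant $B$ makes the hash function injective on the support of $p$ with probability $0.99$. It then suffices to estimate all buckets to constant accuracy. ∎

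### 4.2 Moment Client Protocol And Estimator

Fix an accuracy $\gamma\in(0,1)$. Let $Q=\lceil2/\gamma\rceil$, $S=\lceil12\gamma^{-1}\log d\rceil$ and $M=SQ$. Fix functions $h_1,\dots,h_S:[d]\to[Q]$ such that any two distinct items agree on at most $\gamma S$ of them. Such functions exist by a Chernoff bound and a union bound. Explicit codes with $Q=O_\gamma(1)$ and $S=O_\gamma(\log d)$ may be used instead [3]. The code is the same for all data sets and is not a random seed.

> **Algorithm 1: Moment Client Protocol**
>
> Input: the item $x_j$ of user $j$.
>
> 1: Draw a cell $u_j=(s,c)$ uniformly from $[S]\times[Q]$.
>
> 2: Let $\beta_j$ be the bit $\mathbf 1[h_s(x_j)=c]$, flipped with probability $1/(1+e^\epsilon)$.
>
> 3: Send $(u_j,\beta_j)$.

> **Algorithm 2: Moment Estimator**
>
> Input: the reports and an integer $k\ge2$.
>
> 1: Set $Y_j=((e^\epsilon+1)\beta_j-1)/(e^\epsilon-1)$.
>
> 2: Output the average $\hat F_k$, over all sets $U$ of $k$ users, of
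> $$QM^{k-1}\,\mathbf 1[\text{all users in }U\text{ chose the same cell}]\prod_{j\in U}Y_j.$$

The client is $\epsilon$-LDP, since the cell is independent of the item and the bit is a randomized response. The server needs only one elementary symmetric polynomial per cell, so it is efficient.

**Lemma 11.** *With $n=O_{k,\gamma}((\log d)^{1-1/k}/\epsilon^2)$ users, $|\hat F_k-F_k(p)|\le2\gamma$ with probability at least $0.9$.*

*Proof.* For $u=(s,c)$, let $z_u=\Pr_{x\sim p}[h_s(x)=c]$. Then $\mathbf E[Y_j\mid u_j]=z_{u_j}$ and $|Y_j|\le2/\epsilon$. So $\mathbf E\hat F_k=\frac1S\sum_uz_u^k$. This is the probability that $k$ samples from $p$ agree under a random $h_s$, and it lies in $[F_k(p),F_k(p)+\gamma]$.

Condition one term of the average on $l\ge1$ of its reports. The conditional mean is zero unless these reports have the same cell, which happens with probability $M^{1-l}$. In that case its absolute value is at most $QM^{l-1}(2/\epsilon)^l$. Hence two terms sharing exactly $l$ users have covariance at most $Q^2M^{l-1}(4/\epsilon^2)^l$. Two random $k$-sets share $l$ users with probability at most $(k^2/n)^l$. Therefore
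$$\mathbf{Var}\,\hat F_k\le\frac{Q^2}M\sum_{l=1}^k\Big(\frac{4k^2M}{\epsilon^2n}\Big)^l.$$
If $n\ge4Ck^2M^{1-1/k}/\epsilon^2$ with $C>1$, this is at most $Q^2/(C-1)$. Take $C=1+10Q^2/\gamma^2$ and apply Chebyshev's inequality. ∎

### 4.3 Simulating Shared Randomness

The client idea of [6], in which each user draws a private seed and sends it with the report, works for every algorithm. The server fits a distribution with small support to the reports, as in query release [10, 11]. It then runs the original algorithm on synthetic users.

**Lemma 12.** *Part 1 of Theorem 3 holds.*

*Proof.* Suppose that on seed $r$, user $i$ of the given algorithm applies $W_{r,i}$. Each new user draws a private seed $r$ and a uniform $i\in[n]$, and sends $(r,i,W_{r,i}(x))$. This is $\epsilon$-LDP. Let $Q_p$ be the law of this report when $x\sim p$, and set
$$\delta=\frac1{1000n},\qquad t=\Big\lceil\frac{9\epsilon^2}\delta\Big\rceil,\qquad N=\Big\lceil\frac{2(t\log d+8)}\delta\Big\rceil=O(\epsilon^2n^2\log d).$$
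Let $\mathcal N$ be the set of empirical distributions of $t$ items, so $|\mathcal N|\le d^t$. From $N$ reports, the server finds the maximum likelihood element $\hat p\in\mathcal N$. It then runs the whole original algorithm itself, with a fresh seed and $n$ samples from $\hat p$.

Let $p'$ be the empirical distribution of $t$ samples from $p$. Then $dQ_{p'}/dQ_p$ is an average of $t$ independent functions with mean $1$ and values in $[e^{-\epsilon},e^\epsilon]$. Hence $\mathbf E\chi^2(Q_{p'}\|Q_p)\le3\epsilon^2/t$. Reversing the arguments costs a factor of at most $e$. So some $p^\circ\in\mathcal N$ has $\chi^2(Q_p\|Q_{p^\circ})\le\delta$.

Let $\Lambda(p')$ be the likelihood ratio of the $N$ reports under $p'$ against $p$. Since $\mathbf E[1/\Lambda(p^\circ)]\le(1+\delta)^N$, we have $\Lambda(p^\circ)\ge e^{-N\delta-5}$ except with probability $e^{-5}$.

Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. If $h^2(Q_p,Q_{p'})>\delta$, then $\mathbf E\sqrt{\Lambda(p')}\le e^{-N\delta}$, and so
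$$\Pr[\Lambda(p')\ge e^{-N\delta-5}]\le e^{2.5-N\delta/2}\le e^{-5}d^{-t}.$$
By a union bound, $h^2(Q_p,Q_{\hat p})\le\delta$ except with probability $2e^{-5}$.

Let $P_p$ be the joint law of the seed and the $n$ reports in the original algorithm. Squared Hellinger distance is subadditive over products, so on this event
$$h^2(P_p,P_{\hat p})\le\mathbf E_r\sum_{i=1}^nh^2(W_{r,i}p,W_{r,i}\hat p)=n\,h^2(Q_p,Q_{\hat p})\le n\delta.$$
The two outputs are therefore within total variation distance $\sqrt{2n\delta}+2e^{-5}<0.1$. ∎

Lemmas 6 and 10 together prove Theorem 1. Lemmas 8, 10 and 11, with $\gamma=|F_k(a)-F_k(b)|/5$, prove Theorem 2. Lemmas 9 and 12 prove Theorem 3.
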